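# Soft Morphological Networks: Can Width Replace Depth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dilation and erosion neurons are often trained through soft versions, in which the maximum and minimum are replaced by a log-sum-exp of hardness $\beta$. A network of hard neurons never needs more than two layers, provided it is wide enough. We show that this fails for soft neurons as soon as there are two inputs, even with unlimited width and unbounded structuring elements. We determine exactly which configurations of soft layers can approximate which others, and find that each added alternation gives new functions. For an explicit function of two variables, the best error at depth $L$ is $\Theta(L^{-2})$, and three neurons per layer attain this order. Conversely, in fixed dimension every soft network can be reduced to depth $\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)$ at error $\varepsilon$. Finally, for $d$ inputs and $\beta\ge5\log d$, networks of depth $L\ge2$ shatter $\exp\Theta(\min\{\beta L,d\})$ points with constant margin. So in high dimension a lack of depth causes a constant error.

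## 1 Introduction

Morphological neurons are dilations and erosions with learned structuring elements. Mondal, Santra, Mukherjee and Chanda [1] studied which arrangements of them are redundant. They proved that consecutive dilation layers can be merged, and that several narrow arrangements of dilations and erosions cannot be shortened. To ease training, they also used soft neurons of a fixed hardness $\beta$. Their theorem on configurations, however, covers only the hard neurons.

For hard neurons, depth beyond two matters only when the width is limited. Since $\max$ and $\min$ distribute over each other, every hard network equals a dilation of erosions. Soft neurons do not obey this law. But a wide two-layer soft network has as many parameters as we like, and one might expect it to imitate a deep one after retraining. We ask whether it can, and if not, how many layers are needed. As in parts (i), (ii) and (iv) of Theorem 1 of [1], our networks have no linear combination layer.

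Our contributions are the following.

1. We classify all configurations of soft layers at unlimited width. With one input, two layers suffice. With two or more inputs, the hierarchy is strict at every depth, even under approximation (Theorem 1).
2. We give an explicit function whose best error at depth $L$ is $\Theta(L^{-2})$ (Theorem 2). The main tool is a gradient inequality that depends on the depth but not on the width (Proposition 1).
3. We show that depth polynomial in $1/\varepsilon$ is always enough, with an exponent independent of the dimension (Theorem 3).
4. We determine the capacity of soft networks of unlimited width, up to constants in the exponent. It is governed by the product of depth and hardness (Theorem 4).

Section 2 reviews earlier work, Section 3 states the results, and Section 4 concludes. The longer proofs are in the supplementary material after the references.

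## 2 Related works

Ritter and Sussner [2] introduced morphological neurons for classification. The two-layer normal form of hard networks is classical in the theory of min-max functions [3]. Luo and Fan [4] proved universal approximation when a linear layer precedes the min-plus and max-plus layers. Fotopoulos and Maragos [5] showed that purely morphological networks are not universal, and added constrained linear activations to make them so. For soft operations, Calafiore *et al.* [6] and Igel [7] proved approximation theorems for shallow networks. These use linear weights and let the hardness grow with the accuracy. We know of no earlier depth hierarchy for soft neurons of fixed hardness.

Depth separations for ReLU networks, from Telgarsky [8] to the recent hierarchy of Safran [9], are lower bounds on width. Universal approximation prevents them from holding at unlimited width. Depth lower bounds are also known for 1-Lipschitz architectures [10]. Our bounds restrict neither the width nor the parameters.

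After exponentiation, soft dilation and erosion become series and parallel connections of resistors. The collapse for one input is then Foster's theorem [11], and we claim no novelty for it. The closest analogue of our rates is in communication complexity. Braverman *et al.* [12] showed that the $r$-round information cost of AND converges at rate $\Theta(r^{-2})$. Braverman and Schneider [13] gave a general round reduction, whose exponent grows with the size of the problem.

Several of our techniques have well-known origins. The concave majorant in Proposition 1 follows Burkholder's method for martingale transforms [14]. The upper bound in Theorem 2 is Strang splitting [15]. The smoothing in Theorem 3 is modelled on Krylov's analysis of Bellman equations [16]. The upper bound in Theorem 4 is the layer-by-layer Rademacher argument of Bartlett and Mendelson [17].

## 3 Soft Morphological Neurons

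### 3.1 Soft dilation and erosion neurons

Fix $\beta>0$ and the input domain $K=[-1,1]^d$. A neuron receives the outputs $u_1,\dots,u_m$ of the previous layer and the limiter input $u_0=x_0=0$. Following [1], **soft dilation** and **soft erosion** are

$$
\mathbf u\,\hat\oplus\,\mathbf s=\frac1\beta\log\sum_{j=0}^m e^{\beta(u_j+s_j)},\qquad
\mathbf u\,\hat\ominus\,\mathbf s=-\frac1\beta\log\sum_{j=0}^m e^{\beta(s_j-u_j)}.
$$

We allow some, but not all, of the $s_j$ to be $-\infty$, so that a neuron can copy an input. Such networks are uniform limits on $K$ of networks with finite entries, so this convention does not affect approximation.

A **configuration** is a nonempty word $\mathsf w$ in the letters $D$ (a dilation layer), $E$ (an erosion layer) and $M$ (a layer with both kinds of neuron), read from input to output. Let $\mathcal N(\mathsf w)$ be the set of functions computed by one neuron of the last layer, over all finite widths and all structuring elements. Let $\overline{\mathcal N}(\mathsf w)$ be its closure in the uniform norm $\|\cdot\|_K$. The networks of depth $L$ form $\mathcal N_L=\mathcal N(M^L)$.

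### 3.2 Gradient of soft networks

It is convenient to treat $x_0$ as one more variable, fed to every neuron. Adding a constant to all of $x_0,\dots,x_d$ then adds it to the output $F$. The derivatives $\partial_0F,\dots,\partial_dF$ are nonnegative and sum to one. The next result limits how quickly they can change.

**Proposition 1.** *Let $F\in\mathcal N_L$ and $0\le k\le d$. Let $v\in\mathbb R^{d+1}$ satisfy $v_k=0$ and $\|v\|_\infty\le1$. Wherever $\partial_kF>0$, the function $\ell=-\log\partial_kF$ satisfies*

$$
|\partial_v\ell|\le\beta\,(2L+1)\tanh\frac{\ell}{2L+1}.
$$

The proof is in Section B. In particular, $|\partial_v\ell|\le\beta\ell$ at every depth. For fixed $\ell>0$, depth $L$ falls short of this limit by at least a constant times $L^{-2}$.

### 3.3 Equivalence of configurations

**Definition 1.** A word in $D,E$ is *alternating* if adjacent letters differ. It *fits in* $\mathsf w$ if it is a subsequence of some word obtained from $\mathsf w$ by replacing each $M$ with $D$ or $E$.

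**Theorem 1.** *Let $\beta>0$, and let $\mathsf u,\mathsf w$ be configurations.*

*(i) If $d=1$, then $\mathcal N(\mathsf w)\subseteq\mathcal N(ED)=\mathcal N(DE)$.*

*(ii) If $d\ge2$, then $\overline{\mathcal N}(\mathsf u)\subseteq\overline{\mathcal N}(\mathsf w)$ if and only if every alternating word that fits in $\mathsf u$ also fits in $\mathsf w$.*

The proof is in Section C. For example, when $d\ge2$, the configurations $MD$ and $ED$ are equivalent, while $ED$ and $DE$ are incomparable. For every $L$, some network of depth $L+1$ lies at positive distance from all of $\mathcal N_L$.

### 3.4 The price of bounded depth

Put $\mu=e^{\beta(x_1+x_2)/2}$ and $\theta=\tanh\big(e^{\beta(x_1-x_2)/2}\big)$, and define

$$
\Phi(x)=\frac1\beta\log\frac{\mu(1+\mu\theta)}{\mu+\theta}.
$$

In electrical terms, $e^{\beta\Phi}$ is the resistance of a uniform leaky line that ends in a unit resistor.

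**Theorem 2.** *Let $d\ge2$. There are $c,C>0$, depending only on $\beta$, such that for all $L\ge1$,*

$$
\frac{c}{L^2}\le\inf_{F\in\mathcal N_L}\|F-\Phi\|_K\le\frac{C}{L^2}.
$$

*The upper bound is attained with at most three neurons per layer.*

Thus $\Phi$ needs depth $\Theta(\varepsilon^{-1/2})$ at error $\varepsilon$, and unlimited width saves at most a constant factor. No soft network needs more than polynomial depth.

**Theorem 3 (Depth reduction).** *For every $d$ and $\beta$ there is a constant $C$ with the following property. For $0<\varepsilon<1/2$, every soft network, of any depth and width, is within $\varepsilon$ on $K$ of a soft network of depth at most $C\varepsilon^{-2}\log^{d+4}(1/\varepsilon)$.*

The two theorems are proved in Sections D and E.

### 3.5 Depth against hardness

**Definition 2.** A class *shatters* $p_1,\dots,p_n\in K$ *with margin* $\gamma$ if, for all signs $\epsilon_i=\pm1$, it contains an $F$ with $\epsilon_iF(p_i)\ge\gamma$ for every $i$.

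**Theorem 4.** *Let $d,L\ge2$ and $\beta\ge5\log d$, and put $Q=\min\{\beta L,d\}$. Then $\mathcal N_L$ shatters some set of at least $2^{Q/18}$ points with margin $1/2$. It shatters no set of more than $e^{6Q}$ points with margin $1/4$.*

The proof is in Section F.

**Corollary 1.** *Let $d\ge2$ and $5\log d\le\beta\le d$. Some soft network of depth $2\lceil d/\beta\rceil$ is at distance more than $1/4$ from every soft network of depth at most $d/(320\beta)$.*

*Proof.* The deeper class shatters at least $2^{d/18}$ points with margin $1/2$. If the claim failed, some $\mathcal N_L$ with $2\le L\le d/(160\beta)$ would shatter them with margin $1/4$. This is impossible, since $e^{6d/160}<2^{d/18}$. ∎

## 4 Conclusion

Softening the neurons changes the role of depth. At fixed hardness, width cannot replace alternation between dilation and erosion. The loss is polynomial in $1/L$ in fixed dimension, and it can be a constant in high dimension.

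One quantitative question remains open. Theorem 2 is sharp for $\Phi$, but for the worst target we only know that the required depth lies between $\varepsilon^{-1/2}$ and $\varepsilon^{-2+o(1)}$, up to constants. Our lower bounds also make no claim about networks with linear layers, which can rescale the hardness.

---

# Supplementary Material

## A Basic properties of soft networks

We replace each function $F(x)$ by $\beta F(x/\beta)$. The hardness becomes $1$, the domain becomes $K_\beta=[-\beta,\beta]^d$, and errors and margins are multiplied by $\beta$.

A network of depth $L$ unfolds into a finite tree of height at most $L$. Its leaves are among $x_0,\dots,x_d$. An inner node with children $G_j$ computes

$$
G=\sigma\log\sum_jc_je^{\sigma G_j},\qquad c_j>0,
$$

where the *sign* $\sigma$ is $+1$ for dilation and $-1$ for erosion. Conversely, copy neurons turn such a tree into a network of depth $L$. An inner child with the same sign as its parent can be merged into the parent by substitution. In the variables $y_k=e^{x_k}$ and $f=e^G$, the two operations are $\sum c_jf_j$ and $(\sum c_j/f_j)^{-1}$.

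The numbers $\pi_j=c_je^{\sigma(G_j-G)}$ sum to one. Fix an index $k$ and a direction $v$, and write $P=\partial_kG$, $V=\partial_vG$ and $H=\partial_v\partial_kG$. Since $\partial_v\pi_j=\sigma\pi_j(V_j-V)$,

$$
P=\sum_j\pi_jP_j,\qquad V=\sum_j\pi_jV_j,\qquad H+\sigma PV=\sum_j\pi_j(H_j+\sigma P_jV_j).\tag{1}
$$

A **mean tree** is a tree with $\sum_jc_j=1$ at every inner node. Replacing each $c_j$ by $\pi_j(0)$ shows that $F-F(0)$ is computed by a mean tree of the same shape as $F$. On $K_\beta$, every node of a mean tree takes values in $[-\beta,\beta]$.

**Lemma 1.** *Every network $F$ extends holomorphically to $U=\{x\in\mathbb C^d:|\operatorname{Im}x_k|<\pi/2\text{ for all }k\}$. On each compact subset of $U$, $|F-F(0)|$ is bounded by a constant independent of the network.*

*Proof.* On $U$, each $y_k$ lies in the open right half-plane. This half-plane is closed under positive combinations and reciprocals. So $f=e^F$ extends with positive real part, and $F=\operatorname{Log}f$ satisfies $|\operatorname{Im}F|<\pi/2$. The interior gradient estimate for the harmonic function $\operatorname{Im}F$, together with the Cauchy–Riemann equations, bounds $\nabla F$ on compact sets. Since $U$ is convex, the claim follows. ∎

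**Lemma 2 (Foster form).** *Fix positive values for all the variables $y_j$ except one, called $z$. Then $f=e^F$ is a finite sum*

$$
f(z)=a+bz+\sum_i\frac{c_iz}{z+t_i},\qquad a,b\ge0,\quad c_i,t_i>0.
$$

*Proof.* Let $0<\arg z<\pi$. The sector $\{\zeta\ne0:0\le\arg\zeta\le\arg z\}$ contains all the inputs and is closed under both operations. So $f$ is a real rational function that is finite, with $\operatorname{Im}f\ge0$, in the upper half-plane. Such a function has only simple real poles with negative residues, and its polynomial part is affine with nonnegative slope. Since $f$ is finite, positive and nondecreasing on $(0,\infty)$, it has no pole in $[0,\infty)$. Partial fractions give the formula, with $a=f(0)$. ∎

## B Proof of Proposition 1

Fix $h\in[0,1)$ and put

$$
\lambda=\frac1{1-h^2},\qquad \gamma(u)=2(\lambda u-\operatorname{artanh}u),\qquad\kappa=\gamma(h).
$$

The function $\gamma$ increases from $0$ to $\kappa$ on $[0,h]$ and decreases on $[h,1)$. On $[-1,1]$ define

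$$
\omega(u)=(1-|u|)e^{\lambda|u|},\qquad W(u)=\omega(u)e^{\lambda u}.
$$

For $|u|<1$ we have $\omega(u)=\sqrt{1-u^2}\,e^{\gamma(|u|)/2}$, so $\omega\le e^{\kappa/2}$. Also, $W(u)=1+u$ for $u\le0$, and $W(u)=(1+u)e^{\gamma(u)}$ for $0\le u<1$.

Let $\widetilde W$ equal $e^\kappa(1+u)$ on $[-1,h]$ and $W$ on $[h,1]$. It is $C^1$ because $\gamma'(h)=0$. It is concave because, for $u>h$,

$$
W''(u)=4\lambda e^{2\lambda u}\big(\lambda(1-u)-1\big)\le0.
$$

Moreover $W\le\widetilde W\le e^\kappa W$. Hence, for every probability vector $\pi$ and all $u_j\in[-1,1]$,

$$
\sum_j\pi_jW(u_j)\le e^\kappa\,W\Big(\sum_j\pi_ju_j\Big).\tag{2}
$$

We claim that every node of height at most $t$ satisfies

$$
Pe^{\lambda H/P}\le e^{t\kappa}\omega(V),\tag{3}
$$

where the left side is read as $0$ if $P=0$. Note that $|V|\le1$. Also, $P=0$ implies $H=0$, because $P$ is nonnegative everywhere.

The leaf $x_k$ has $P=1$ and $V=H=0$, and every other leaf has $P=0$. So (3) holds for $t=0$. At an inner node with $P>0$, equation (1) gives

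$$
\frac HP=\sum_{j:P_j>0}\frac{\pi_jP_j}{P}\Big(\frac{H_j}{P_j}+\sigma(V_j-V)\Big).
$$

Apply Jensen's inequality, the induction hypothesis, the evenness of $\omega$, and then (2):

$$
Pe^{\lambda H/P}\le e^{(t-1)\kappa}e^{-\lambda\sigma V}\sum_j\pi_jW(\sigma V_j)\le e^{t\kappa}e^{-\lambda\sigma V}W(\sigma V)=e^{t\kappa}\omega(V).
$$

This proves (3). Put $N=2L+1$. At the root, (3) and $\omega\le e^{\kappa/2}$ give

$$
\lambda H/P\le\ell+N(\lambda h-\operatorname{artanh}h).
$$

At the point under consideration, choose $h=\tanh(\ell/N)$. Then $-\partial_v\ell=H/P\le Nh$. Replacing $v$ by $-v$ gives the other sign, and undoing the scaling gives the factor $\beta$. ∎

## C Proof of Theorem 1

The map $F(x)\mapsto-F(-x)$ exchanges $D$ and $E$ and preserves the domain. We call it duality.

**(i)** In Lemma 2, $z/(z+t_i)=(1+t_i/z)^{-1}$ is a soft erosion of the limiter and the input. So every network lies in $\mathcal N(ED)$. By duality it also lies in $\mathcal N(DE)$.

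**(ii) Sufficiency.** Take $F\in\mathcal N(\mathsf u)$ and merge adjacent nodes of equal sign in its tree. A longest path, read from leaf to root, spells an alternating word $\mathsf a$ that fits in $\mathsf u$. Inner nodes at equal distance from the root have equal signs, so $F\in\mathcal N(\mathsf a)$. By hypothesis, $\mathsf a$ fits in $\mathsf w$. Filling the unused layers of $\mathsf w$ with copies gives $F\in\mathcal N(\mathsf w)$.

**Necessity.** Suppose that an alternating word $\mathsf a$ of length $L$ fits in $\mathsf u$ but not in $\mathsf w$. Let $\mathsf b$ be the other alternating word of length $L$. Every longer alternating word contains $\mathsf a$, and every shorter one fits in $\mathsf b$. So every alternating word that fits in $\mathsf w$ fits in $\mathsf b$, and hence $\mathcal N(\mathsf w)\subseteq\mathcal N(\mathsf b)$.

It therefore suffices to find a function in $\mathcal N(\mathsf a)$ outside $\overline{\mathcal N}(\mathsf b)$. By duality, assume $\mathsf a=DED\cdots$ and $\mathsf b=EDE\cdots$.

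We first show that every $F\in\mathcal N(\mathsf b)$ satisfies

$$
\partial_1\partial_2F+(L-1)\,\partial_2F\ge0\quad\text{on }\mathbb R^d.\tag{4}
$$

Use (1) with $P=\partial_2G\ge0$ and $V=\partial_1G\in[0,1]$. We claim that each neuron in layer $t$ satisfies

$$
H-PV+(t-1)P\ge0\quad(t\text{ odd}),\qquad H+PV+(t-2)P\ge0\quad(t\text{ even}).
$$

By (1), it is enough to check the inequality of layer $t$ on the children. The limiter has $P=V=H=0$ and always satisfies it. For the other children there are three cases.

- For $t=1$, the inputs have $H=PV=0$.
- For even $t$, the inequality follows from that of layer $t-1$ because $PV\ge0$.
- For odd $t\ge3$, it follows from that of layer $t-1$ because $PV\le P$.

Taking $t=L$ and using $0\le PV\le P$ gives (4).

Now define $G_0=x_2$ and

$$
G_t=\log(e^{G_{t-1}}+e^{x_1})\quad(t\text{ odd}),\qquad G_t=-\log(e^{-G_{t-1}}+1)\quad(t\text{ even}).
$$

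Then $G_L\in\mathcal N(\mathsf a)$. Suppose that $F_n\in\mathcal N(\mathsf b)$ converge to $G_L$ on $K_\beta$. By Lemma 1 and Montel's theorem, a subsequence converges locally uniformly on $U$, with all derivatives. Its limit agrees with $G_L$ on $K_\beta$, and hence on $U$. So $G_L$ satisfies (4). This means that the positive function $e^{(L-1)x_1}\partial_2G_L$ is nondecreasing in $x_1$.

Fix $x_2=0$ and let $x_1\to\infty$. Then $G_t=x_1+o(1)$ for odd $t$, and $G_t=o(1)$ for even $t$. Each factor $\partial G_t/\partial G_{t-1}$ therefore equals $e^{-x_1+o(1)}$. Hence $e^{(L-1)x_1}\partial_2G_L\to0$, a contradiction. ∎

## D Proof of Theorem 2

Setting $x_3=\dots=x_d=0$ identifies these inputs with the limiter, so we may take $d=2$. Constants in this section depend only on $\beta$. Put $s=\sqrt{y_1/y_2}$, $\mu=\sqrt{y_1y_2}$ and $\theta=\tanh s$. With the limiter as a variable, the target is $\Phi=\log\varphi$, where

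$$
\varphi=\frac{\mu(y_0+\mu\theta)}{\mu+y_0\theta}.
$$

**Upper bound.** Let

$$
A=\begin{pmatrix}0&y_1\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0&0\\1/y_2&0\end{pmatrix},\qquad\text{so that}\qquad e^{A+B}=\begin{pmatrix}\cosh s&\mu\sinh s\\ \mu^{-1}\sinh s&\cosh s\end{pmatrix}.
$$

Acting as a Möbius map, $e^{A+B}$ sends $y_0$ to $\varphi$. The matrix $e^{hA}$ acts as the dilation $f\mapsto f+hy_1$. The matrix $e^{hB}$ acts as the erosion $f\mapsto(1/f+h/y_2)^{-1}$.

For $h=1/n$, Taylor expansion gives $e^{hA/2}e^{hB}e^{hA/2}=e^{h(A+B)}+O(h^3)$. The $n$-th power of this product is therefore $e^{A+B}+O(n^{-2})$, uniformly on $K_\beta$. Applied to $(y_0,1)=(1,1)$, both matrices give vectors with entries at least $1$. So the logarithms of the ratios of the entries differ by $O(n^{-2})$.

After merging adjacent half-steps, the product is a network of depth $2n+1$. Each layer has one working neuron and copies of $x_1,x_2$. Depths $1$ and $2$ are covered by enlarging $C$.

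**Lower bound.** Let $F\in\mathcal N_L$ have error $\varepsilon$ on $K_\beta$. We may assume that $\varepsilon$ is below a small constant. Both $F$ and $\Phi$ commute with adding a constant to $(x_0,x_1,x_2)$. So $|F-\Phi|\le\varepsilon$ on $[-r,r]^3$, where $r=\beta/2$.

*Step 1: closeness of values forces closeness of $\partial_0F$.* Fix $(x_1,x_2)=(\tau,-\tau)$ with $0\le\tau\le r$, and write $z=y_0$. Then $\mu=1$, $s=e^\tau$ and $\varphi(z)=(z+\theta)/(1+\theta z)$. With $f=e^F$, set

$$
g(z)=(1+\theta z)^2\big(f(z)-\varphi(z)\big).
$$

We have $|g|\le C\varepsilon$ on $[e^{-r},e^r]$. By Lemma 2, $g$ is a polynomial of degree at most three minus $\sum_ic_it_i(1-\theta t_i)^2/(z+t_i)$. Hence $g^{(4)}\le0$ on $(0,\infty)$, and every fourth-order divided difference of $g$ there is nonpositive.

For fixed distinct $z_1,z_2,z_3\in[e^{-r},e^r]\setminus\{1\}$, this gives

$$
0\ge g[1,1,z_1,z_2,z_3]=\frac{g'(1)}{(1-z_1)(1-z_2)(1-z_3)}+O(\varepsilon).
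$$

Taking all three points below $1$, and then all three above $1$, yields $|g'(1)|\le C\varepsilon$. Thus $|f'(1)-\varphi'(1)|\le C\varepsilon$.

Now $\varphi(1)=1$ and $\varphi'(1)=(1-\theta)/(1+\theta)=e^{-2s}$, while $\partial_0F=f'(1)/f(1)$. For small $\varepsilon$, the function $\ell(\tau)=-\log\partial_0F(0,\tau,-\tau)$ is therefore finite, and

$$
|\ell(\tau)-2e^\tau|\le C\varepsilon,\qquad \ell(\tau)\ge1\qquad(0\le\tau\le r).\tag{5}
$$

*Step 2: the gradient inequality.* Apply Proposition 1 with $k=0$ and $v=(0,1,-1)$, and put $N=2L+1$. The function $u-N\tanh(u/N)$ is increasing, and $\tanh t\le t-t^3/5$ on $[0,1]$. Hence

$$
\ell-\ell'\ge1-N\tanh(1/N)\ge\frac1{5N^2}.
$$

The function $2e^\tau$ equals its own derivative. Integrating and using (5), we get

$$
\frac{r}{5N^2}\le\int_0^r\ell\,d\tau-\ell(r)+\ell(0)\le C\varepsilon.\qquad∎
$$

## E Proof of Theorem 3

A constant can be absorbed into the last neuron, so it suffices to treat mean trees. The weights of a mean tree define a random path from the root to a leaf. We first make the number of sign changes on this path small on average. We then cut off the long paths.

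**Lemma 3.** *Let $X\subset K_\beta$ have $n\ge1$ points, and let $0<\rho\le1$. For every mean tree $F$ there is a mean tree $F'$ with $\max_X|F-F'|\le2\rho$ whose random path has at most $Cn/\rho^2$ sign changes in expectation. Here $C$ depends only on $\beta$.*

*Proof.* We identify functions with vectors in $\mathbb R^X$.

*Step 1: a cost function.* A *perturbed tree* is a finite mean tree in which each leaf is a vector within sup-distance $\rho$ of one of $x_0,\dots,x_d$. Let $\Omega\subset\mathbb R^X$ be the set of their root values.

For $G\in\Omega$ and $\sigma=\pm1$, consider the sequence formed by $\sigma$ followed by the signs on the random path. Let $T_\sigma(G)$ be the infimum of its expected number of sign changes, over perturbed trees with root value $G$. Then $|T_+-T_-|\le1$, and $T_\sigma$ vanishes on all admissible leaves. Joining trees under a new root of sign $\sigma$ gives

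$$
T_\sigma\Big(\sigma\log\sum_jc_je^{\sigma G_j}\Big)\le\sum_jc_jT_\sigma(G_j).\tag{6}
$$

So in the coordinates $e^{\sigma G}$, both $\Omega$ and $T_\sigma$ are convex. In particular, $T_\sigma$ is continuous in the interior of $\Omega$.

*Step 2: smoothing.* Let $\xi\in\mathbb R^X$ be random, with the $\xi_i/\rho$ independent and of density $\eta(t)\propto(1-t^2)_+^4$. Adding $\xi$ to all leaves adds it to the root. So for every unperturbed mean tree $G$, the vector $G+\xi$ lies almost surely in the interior of $\Omega$, and $T_\sigma(G+\xi)$ is at most the height of $G$. Define

$$
S_\sigma(G)=\mathbb E\,T_\sigma(G+\xi).
$$

Then $S_\sigma$ vanishes at $x_0,\dots,x_d$ and satisfies (6).

Let $\delta$ equal $T_+-T_-$ in the interior of $\Omega$ and $0$ elsewhere. The function $\Delta(G)=\mathbb E\,\delta(G+\xi)$ is $C^2$ on $\mathbb R^X$ and extends $S_+-S_-$. Put $a_i=(\eta'/\eta)(\xi_i/\rho)$ and $b_i=(\eta''/\eta)(\xi_i/\rho)$. The $a_i$ are independent and centred with finite variance, and the $b_i$ are integrable. Differentiating the density and using $|\delta|\le1$, we get

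$$
|\partial_v\Delta|\le\frac1\rho\,\mathbb E\Big|\sum_iv_ia_i\Big|\le\frac{C\|v\|_2}{\rho},\qquad
|\partial_v^2\Delta|\le\frac1{\rho^2}\,\mathbb E\Big|\Big(\sum_iv_ia_i\Big)^2+\sum_iv_i^2(b_i-a_i^2)\Big|\le\frac{C\|v\|_2^2}{\rho^2}.
$$

*Step 3: one inequality for both signs.* Consider a node $G$ of $F$ with sign $\sigma$ and children $G_j$. Put $t_j=G_j-G\in[-2\beta,2\beta]^X$ and $q=\sum_jc_j\|t_j\|_2^2$. In each coordinate,

$$
\sum_jc_j(e^{\sigma t_j}-1)=0.\tag{7}
$$

So $|\sum_jc_jt_j|\le C\sum_jc_jt_j^2$ in each coordinate, and therefore $\|\sum_jc_jt_j\|_2\le Cq$. Taylor's formula now gives $|\Delta(G)-\sum_jc_j\Delta(G_j)|\le Cq/\rho^2$. Since $S_+=S_-+\Delta$, it follows for either sign of the node that

$$
S_+(G)\le\sum_jc_jS_+(G_j)+Cq/\rho^2.\tag{8}
$$

To absorb the last term, let $\Psi(G)=\sum_{x\in X}e^{2G(x)}$. The expression $e^{2t}-1-2\sigma(e^{\sigma t}-1)$ equals $(e^t-1)^2$ if $\sigma=1$, and $(e^t-1)^2(1+2e^{-t})$ if $\sigma=-1$. Together with (7), this gives

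$$
\sum_jc_j\Psi(G_j)-\Psi(G)\ge c\,q
$$

for some $c>0$ depending only on $\beta$. By (8), for a large enough $C'$, the value of $S_++C'\rho^{-2}\Psi$ at each node is at most its average over the children. At the leaves it is at most $C'\rho^{-2}ne^{2\beta}$. Hence $S_+(F)\le Cn/\rho^2$.

*Step 4: removing the perturbation.* Choose $\xi$ with $\|\xi\|_\infty<\rho$ and $T_+(F+\xi)\le S_+(F)$. Choose a perturbed tree for $F+\xi$ whose cost is within $1$ of the infimum. Replace each of its leaves by the corresponding $x_k$. Every node is 1-Lipschitz in its children for the sup norm, so the root moves by at most $\rho$. The resulting mean tree is $F'$. ∎

**Lemma 4.** *In a mean tree, take disjoint subtrees that the random path enters with total probability $p$. Replacing all of them by the leaf $x_0$ changes the function on $K_\beta$ by at most $2\beta p^{\alpha}$, where $\alpha=e^{-2\beta}$.*

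*Proof.* We may assume $p>0$. Put a new input $z$ in place of each subtree, and call the result $\widehat F(x,z)$. Then $\partial_z\widehat F$ is positive everywhere and equals $p$ at the origin. By monotonicity, the original and the modified function both lie between $\widehat F(x,-\beta)$ and $\widehat F(x,\beta)$.

Let $x\in K_\beta$ and $|z|\le\beta$. Subtracting $z$ from all inputs, including the limiter, does not change $\ell=-\log\partial_z\widehat F$. The resulting point has $z$-coordinate zero and sup norm at most $2\beta$. Along the segment from the origin to this point, Proposition 1 gives $|\partial_v\ell|\le\ell$ for the direction $v$ of unit sup norm. By Grönwall's inequality, $\ell(x,z)\ge\alpha\log(1/p)$. So $\partial_z\widehat F\le p^\alpha$, and integrating over $z$ proves the claim. ∎

**Reduction on a finite set.** Let $J=\lceil2Cn/\rho^2\rceil$, with $C$ from Lemma 3. Apply that lemma to $F$, and merge adjacent nodes of equal sign. By Markov's inequality, the random path reaches an inner node at distance $J$ from the root with probability at most $1/2$. Apply the same procedure inside each subtree rooted at such a node, and repeat.

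After $R$ rounds, the values on $X$ have changed by at most $2\rho R$. The inner nodes at distance $RJ$ have total probability at most $2^{-R}$. Replace their subtrees by $x_0$. By Lemma 4, we obtain a mean tree $F'$ of height at most $RJ$ with

$$
\max_X|F-F'|\le2\rho R+2\beta\,2^{-\alpha R}.
$$

Given $0<\varepsilon'<1/2$, choose $R=O(\log(1/\varepsilon'))$ so that the second term is at most $\varepsilon'/2$, and put $\rho=\varepsilon'/(4R)$. The error on $X$ is then at most $\varepsilon'$, and the height is $O\big(n\,\varepsilon'^{-2}\log^3(1/\varepsilon')\big)$.

**From the finite set to the cube.** We use two standard facts about interpolation at $k\ge2$ Chebyshev points [18, Theorems 8.2 and 15.2]. The Lebesgue constant is $O(\log k)$. For a function that is holomorphic and bounded in a fixed complex neighbourhood of the interval, the error is $O(e^{-ck})$ times its bound.

Let $X$ be the product Chebyshev grid in $K_\beta$, so that $n=k^d$. By Lemma 1, $F-F'$ is bounded on a fixed complex neighbourhood of $K_\beta$, independently of the trees. Interpolating one coordinate at a time gives

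$$
\|F-F'\|_{K_\beta}\le C(\log k)^d\max_X|F-F'|+Ce^{-ck},
$$

with constants depending on $d$ and $\beta$. Take $k$ to be a large enough multiple of $\log(1/\varepsilon)$, and $\varepsilon'$ a small enough multiple of $\varepsilon/(\log k)^d$. The error is then at most $\beta\varepsilon$, and the height is $O(\varepsilon^{-2}\log^{d+4}(1/\varepsilon))$. ∎

## F Proof of Theorem 4

After scaling, the two margins are $\beta/2$ and $\beta/4$.

**Lower bound.** Put

$$
b=\lfloor\min\{\beta/3,\,d/2\}\rfloor,\qquad q=\min\{\lfloor L/2\rfloor,\lfloor d/(2b)\rfloor\},\qquad m=qb.
$$

Then $b,q\ge1$ and $2m\le d$. Since $b\ge\min\{\beta/6,d/4\}$ and $q\ge\min\{L/3,d/(4b)\}$, we have $m\ge Q/18$.

We shatter the $2^m$ points $\beta(u,-u,0,\dots,0)$ with $u\in\{\pm1\}^m$. Write $y_{i,+}=y_i$ and $y_{i,-}=y_{m+i}$. At the point indexed by $u$, the input $y_{i,c}$ equals $e^\beta$ if $c=u_i$, and $e^{-\beta}$ otherwise.

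Given labels $\epsilon(u)$, define a function $f_p$ for each sign string $p$ of length $0,b,2b,\dots,m$. For $|p|=m$, let $f_p$ be the constant $e^{\beta\epsilon(p)}$. For $|p|<m$, let

$$
f_p=\sum_{c\in\{\pm1\}^b}\Big(\frac1{f_{pc}}+\sum_{i=1}^b\frac1{y_{|p|+i,\,c_i}}\Big)^{-1}.
$$

Then $F=\log f_\emptyset$ has depth $2q\le L$.

Evaluate at the point indexed by $u$, and let $p$ and $pc$ be consecutive prefixes of $u$. Every term of $f_p$ other than the one indexed by $c$ is at most $e^{-\beta}$. Therefore

$$
f_p\le f_{pc}+2^be^{-\beta},\qquad \frac1{f_p}\le\frac1{f_{pc}}+be^{-\beta}.
$$

Sum the first inequality over the $q$ steps if $\epsilon(u)=-1$, and the second if $\epsilon(u)=1$. In both cases,

$$
\epsilon(u)F\ge\beta-\log(1+q2^b)\ge\beta-\log d-b\log2\ge\beta/2.
$$

**Upper bound.** Suppose that $p_1,\dots,p_n$ are shattered with margin $\beta/4$. Networks are 1-Lipschitz for the sup norm, so the points are at least $\beta/2$ apart. Dividing $K_\beta$ into $5^d$ equal cubes gives $n\le5^d\le e^{6d}$.

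It remains to show that $n\le e^{6\beta L}$. For independent uniform signs $\epsilon_i$, write

$$
\mathcal R(\mathcal F)=\mathbb E\sup_{G\in\mathcal F}\frac1n\sum_i\epsilon_iG(p_i).
$$

Taking the convex hull does not change $\mathcal R$. Composing with a $\Lambda$-Lipschitz scalar function multiplies it by at most $\Lambda$ [19, Lemmas 26.7 and 26.9].

Let $\mathcal F_t$ be the class of mean trees of height at most $t$. Then $\mathcal R(\mathcal F_0)\le d\beta/\sqrt n$, and

$$
\mathcal F_t=\bigcup_{\sigma=\pm1}\sigma\log\operatorname{conv}\big(e^{\sigma\mathcal F_{t-1}}\big).
$$

The map $u\mapsto e^{\sigma u}$ on $[-\beta,\beta]$ and its inverse are both $e^\beta$-Lipschitz. Both parts of the union contain $0$, so the complexity of the union is at most the sum of their complexities. Hence $\mathcal R(\mathcal F_t)\le2e^{2\beta}\mathcal R(\mathcal F_{t-1})$.

Each shattering network has the form $F(0)+G$ with $G\in\mathcal F_L$. For a nonconstant labelling, $|F(0)|\le\beta$, because $|G|\le\beta$. For a constant labelling we may use the constant network $\pm\beta$. Averaging over the labellings gives

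$$
\frac\beta4\le\frac{\beta}{\sqrt n}+(2e^{2\beta})^L\frac{d\beta}{\sqrt n}.
$$

Thus $n\le64d^2(2e^{2\beta})^{2L}$. This is at most $e^{6\beta L}$, since $L\ge2$ and $\beta\ge5\log d\ge5\log2$. ∎
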